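# A SHARP RELAXATION THRESHOLD FOR A TWO-STEP VISCOSITY METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Razani and Yazdi (2012) follow a viscosity step of size $\alpha_n$ by a Mann step of size $\beta_n$, and prove strong convergence when $\gamma f$ is small compared with $\mu F$. We replace this smallness by strong monotonicity of $\mu F-\gamma f$, for parameters of bounded variation and families of mappings satisfying a weighted summability condition. For every Lipschitzian pair $(f,F)$, regular polygons define a number $c^*$ such that the method can approach a limit cycle if $\limsup\beta_n/\alpha_n<c^*$. This lower bound is the exact threshold for strong convergence when the pair is affine, when the space has dimension at most two, or when $F$ is affine and $f$ is a gradient. It need not be exact for nonlinear pairs in dimension three. For arbitrary pairs we find the best threshold in terms of the Lipschitz and monotonicity constants.

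**KEYWORDS:** Nonexpansive mapping; Viscosity approximation; Variational inequality; Relaxation; Sharp threshold.

## 1. INTRODUCTION

Throughout, $H$ is a nonzero real Hilbert space. A mapping $S:H\to H$ is nonexpansive if it is $1$-Lipschitzian, and $Fix(S)$ is its fixed point set. We consider an $\alpha$-Lipschitzian mapping $f$, a $k$-Lipschitzian and $\eta$-strongly monotone mapping $F$, and numbers $\mu,\gamma>0$.

For a contraction $f$, Moudafi [8] and Xu [13] studied the viscosity method
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n.\tag{1.1}$$
Yamada [14] solved variational inequalities over $Fix(S)$ by
$$x_{n+1}=(I-\alpha_n\mu F)Sx_n.\tag{1.2}$$
Marino and Xu [7], for linear $F$, and Tian [12], in general, merged these into
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)Sx_n.\tag{1.3}$$
Jung [6] appended a Mann step to (1.1). Razani and Yazdi [9] did the same for (1.3), and allowed a sequence $S_n\to S$:
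$$\begin{cases}y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)S_nx_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n.\end{cases}\tag{1.4}$$
Assuming $\gamma\alpha<\mu(\eta-\mu k^2/2)$, they proved convergence to the solution $q\in Fix(S)$ of
$$\langle(\mu F-\gamma f)q,\,z-q\rangle\ge0\quad\text{for all }z\in Fix(S).\tag{1.5}$$

For a one-step method, Ceng, Ansari and Yao [3] allow $\gamma\alpha<1-\sqrt{1-\mu(2\eta-\mu k^2)}$. Both conditions imply $\gamma\alpha<\mu\eta$. This last range already follows from [9], since (1.4) is unchanged when $(\mu,\gamma,\alpha_n)$ is replaced by $(t\mu,t\gamma,\alpha_n/t)$ with small $t>0$. In it, the first step of (1.4) is eventually a contraction and the second step may be omitted.

Problem (1.5), however, has a unique solution whenever $\mu F-\gamma f$ is $\sigma$-strongly monotone for some $\sigma>0$. This also suffices for (1.2) applied to that operator. But (1.4) evaluates $f$ and $F$ at different points, and we know of no earlier result for it with $\gamma\alpha>\mu\eta$.

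We show that in this range the second step can be indispensable, and we determine how large it must be. Under the conditions of Section 2, the sharp worst-case threshold for $\beta_n/\alpha_n$ is
$$\frac{\gamma^2\alpha^2-\mu^2\eta^2}{2\sigma}$$
(Corollary 3.3). The main results concern individual pairs $(f,F)$. Theorem 3.1 gives a lower bound for every pair, and Theorem 3.2 shows that it is exact for three classes of pairs. The case of equality in these thresholds is not treated.

Suzuki [11] used relaxation for a different purpose, namely to remove regularity conditions on $\{\alpha_n\}$. Our proofs borrow three classical ideas: the asymptotically isometric behavior of nonexpansive orbits [2, 4], the Krylov–Bogolyubov construction of invariant measures, and the correctors of averaging theory [10].

## 2. PRELIMINARIES

Put $A=\mu F$, $B=\gamma f$ and $G=A-B$, and let $L$ be a common Lipschitz constant of $A$ and $B$. Only the product $\gamma f$ enters (1.4), so we do not require $\alpha<1$. Our conditions are:

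(I) $f$ and $F$ are as in Section 1, and $G$ is $\sigma$-strongly monotone with $\sigma>0$;

(II) $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\in[0,b]$ for some $b<1$, and $\sum(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|)<\infty$.

A family $\{S_n\}$ of nonexpansive mappings is *admissible* if
$$\sum_{n=1}^\infty\ \sup_{z\in H}\frac{\|S_{n+1}z-S_nz\|}{1+\|z\|}<\infty\tag{2.1}$$
and its limit $S$ satisfies $Fix(S)=\bigcap_nFix(S_n)\ne\emptyset$. A constant family with a fixed point is admissible. Condition (2.1) strengthens the summability on bounded sets used in [1, 9]. Example 3.6 shows that some strengthening is necessary.

A *run* is a sequence $\{x_n\}_{n\ge N}$ satisfying (1.4), with any starting index and starting point. The letter $K$ denotes constants which may change from line to line.

**Lemma 2.1.** [1] *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_ns_n+r_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup s_n\le0$, $r_n\ge0$ and $\sum r_n<\infty$. Then $a_n\to0$.*

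**Lemma 2.2.** [5] *If $S$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

A *regular polygon* is a sequence
$$v_j=p+r(\cos j\theta\;e_1+\sin j\theta\;e_2),\qquad r>0,$$
where $e_1,e_2$ are orthonormal and $e^{i\theta}$ is a root of unity of order $m\ge2$. Star polygons are included. If $m=2$, the vector $e_2$ is not needed. Define
$$W(v)=\sum_{j=1}^m\langle Bv_j-Av_{j+1},v_{j+1}-p\rangle,\qquad c(v)=\frac{W(v)}{mr^2(1-\cos\theta)},\qquad c^*=\sup_vc(v).$$
Restricting the supremum to $m=2$ gives
$$c_2=-\frac12\inf_{x\ne x'}\frac{\langle(A+B)x'-(A+B)x,\,x'-x\rangle}{\|x'-x\|^2}\le c^*.$$
With $d=x'-x$, we also put
$$\bar c=\sup_{x\ne x'}\frac{\|Bx'-Bx\|^2\|d\|^2-\langle Ax'-Ax,d\rangle^2}{2\|d\|^2\langle Gx'-Gx,d\rangle}.$$

Given $c\ge0$, write $\tilde A=A+cI$ and $\tilde B=B+cI$. For any sequence $\{x_j\}$, set
$$d_j=x_{j+1}-x_j,\qquad Q_j=\langle\tilde Bx_{j+1}-\tilde Bx_j,d_{j+1}\rangle-\langle\tilde Ax_{j+1}-\tilde Ax_j,d_j\rangle.$$

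**Lemma 2.3.** *Assume (I). Let $c\ge0$ and $c>c^*$. There is $\varepsilon\in(0,\sigma]$ such that every regular polygon satisfies*
$$\sum_{j=1}^m\langle\tilde Bv_j-\tilde Av_{j+1},v_{j+1}-p\rangle\le-\varepsilon mr^2,\tag{2.2}$$
$$\sum_{j=1}^m(Q_j+\varepsilon\|d_j\|^2)\le0.\tag{2.3}$$

*Proof.* Let $t=|1-e^{i\theta}|$, so that $\|d_j\|=rt$. The left side of (2.2) is $W(v)-cmr^2t^2/2$, which is at most $-(c-c^*)mr^2t^2/2$. Since $\sum(v_j-p)=0$, we also have
$$W(v)=\sum\langle Bv_j-Bv_{j+1},v_{j+1}-p\rangle-\sum\langle Gv_{j+1}-Gp,v_{j+1}-p\rangle\le mr^2(Lt-\sigma).$$
The first bound proves (2.2) for $t\ge\sigma/(2L)$, and the second proves it for smaller $t$. Summation by parts gives
$$\sum Q_j=\sum\langle\tilde Bv_j-\tilde Av_{j+1},d_j-d_{j+1}\rangle.$$
Since $d_j-d_{j+1}=t^2(v_{j+1}-p)$, (2.3) follows. □

Suppose now that $A,B$ are affine, with linear parts $A',B'$. For orthonormal $e_1,e_2$, put
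$$a=\tfrac12\big(\langle A'e_1,e_1\rangle+\langle A'e_2,e_2\rangle\big),$$
$$\omega=\tfrac12\big(\langle B'e_1,e_1\rangle+\langle B'e_2,e_2\rangle\big)+\tfrac i2\big(\langle B'e_1,e_2\rangle-\langle B'e_2,e_1\rangle\big).$$

**Lemma 2.4.** *Assume (I), and let $A,B$ be affine and $\dim H\ge2$. Then*
$$c^*=\max\Big\{c_2,\ \sup_{e_1,e_2}\frac{|\omega|^2-a^2}{2(a-\operatorname{Re}\omega)}\Big\}.\tag{2.4}$$
*Moreover, let $c,\varepsilon$ be as in Lemma 2.3. Every sequence with $\|d_j\|\le R$ for $1\le j\le M+1$ satisfies*
$$\sum_{j=1}^M(Q_j+\varepsilon\|d_j\|^2)\le K\sqrt M\,R^2+KD,\tag{2.5}$$
*where $K$ depends only on $L,c$, and $D=\sum_{j,j'=1}^M|\langle d_{j+1},d_{j'+1}\rangle-\langle d_j,d_{j'}\rangle|$.*

*Proof.* For $m\ge3$, expansion gives $W(v)=mr^2(\operatorname{Re}(\omega e^{-i\theta})-a)$. With $s=\cot(\theta/2)$, this reads
$$c(v)=-\tfrac12(a+\operatorname{Re}\omega)+s\operatorname{Im}\omega-\tfrac12(a-\operatorname{Re}\omega)s^2.$$
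The possible values of $s$ are dense in $\mathbb R$, and $a-\operatorname{Re}\omega\ge\sigma$. Maximizing in $s$ proves (2.4).

Fix any real $\theta$ and put $\psi_j=\cos\theta\,\langle\tilde B'e_j,e_j\rangle-\langle\tilde A'e_j,e_j\rangle$. Strong monotonicity of $G$ and (2.2) for $m=2$ give $\psi_j\le-\varepsilon$. From (2.2) for $m\ge3$ and continuity,
$$\psi_1+\psi_2\pm2\operatorname{Im}\omega\,\sin\theta\le-2\varepsilon.$$

On the complexification of $H$, let $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$ be the Hermitian and the bilinear extensions of the inner product. Put
$$\Psi_\theta(z)=\operatorname{Re}\big(e^{-i\theta}\langle\tilde B'z,z\rangle-\langle\tilde A'z,z\rangle\big).$$
After multiplication by a unimodular number, $z=se_1+ite_2$ with orthonormal $e_1,e_2$ and $s\ge t\ge0$. Then $|[z,z]|=s^2-t^2$, and
$$\begin{aligned}\Psi_\theta(z)&=t^2(\psi_1+\psi_2-2\operatorname{Im}\omega\sin\theta)+(s^2-t^2)\psi_1-2t(s-t)\operatorname{Im}\omega\sin\theta\\&\le-\varepsilon\|z\|^2+L|\sin\theta|\,|[z,z]|.\end{aligned}\tag{2.6}$$

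Let $Z=\sum_{j=1}^Me^{-ij\theta}d_j$ and $Z'=\sum_{j=2}^{M+1}e^{-ij\theta}d_j$. Then $|[Z',Z']-e^{-2i\theta}[Z,Z]|\le D$ and $\|Z-Z'\|\le2R$. Hence
$$2|\sin\theta|\,|[Z,Z]|\le D+2R\|Z+Z'\|.$$
Take means over $\theta\in[0,2\pi]$. By Parseval's identity, the mean of $\|Z+Z'\|$ is at most $2\sqrt M R$, and that of $\|Z\|^2$ is $\sum_{j\le M}\|d_j\|^2$. The mean of $\Psi_\theta(Z)$ is $\sum_{j\le M}Q_j-\langle\tilde B'd_M,d_{M+1}\rangle$. Thus (2.6) gives (2.5). □

## 3. MAIN RESULTS

We begin with the lower bound, which holds for every pair in every dimension.

**Theorem 3.1.** *Assume (I), (II) and $\limsup\beta_n/\alpha_n<c^*$. Then there are an admissible family, a regular polygon $\{v_n\}$ and a run $\{x_n\}$ such that $\|x_n-v_n\|\to0$. In particular, this run is bounded and does not converge, even weakly.*

*Proof.* Choose a polygon with $c(v)>\limsup\beta_n/\alpha_n$, and translate its center to $0$.

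**Step 1. The family.** Identify the span $E$ of the polygon with $\mathbb C$ (with $\mathbb R$ if $m=2$), so that $v_j=r\zeta^j$, where $\zeta=e^{i\theta}$. Let $C$ be its convex hull. The metric projections satisfy $P_C=P_CP_E$, and $P_C$ commutes with multiplication by $\zeta$ on $E$.

The sequence $g_j=\zeta^{-j-1}P_E(Bv_j-Av_{j+1})$ is periodic. Write its mean as $r\lambda$, so that $\operatorname{Re}\lambda=c(v)(1-\cos\theta)$. Define real numbers $s_n,\vartheta_n$ by
$$\alpha_n\lambda+\beta_n(\zeta-1)=s_n-i\vartheta_n.$$
Then $\beta_n,s_n,\vartheta_n=O(\alpha_n)$, and $s_n\ge\kappa\alpha_n$ eventually, for some $\kappa>0$. If $m=2$, then $\vartheta_n=0$. Put
$$S_n=e^{i\vartheta_n}\zeta P_C.$$
These mappings are nonexpansive and fix $0$. By (II) they satisfy (2.1). Their limit $\zeta P_C$ maps into $C$ and therefore fixes only $0$. So the family is admissible.

**Step 2. The motion near a vertex.** Start from $x_N=v_N$, with $N$ large. The constants below do not depend on $N$. Since $\|x_{n+1}\|\le r+K\alpha_n(1+\|x_n\|)$, we have $\|x_n\|\le r+1$ for all $n\ge N$. Hence $x_{n+1}=\zeta P_Cx_n+O(\alpha_n)$. For $t_n=\zeta^{-n}P_Cx_n-r$, it follows that
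$$|t_{n+1}-t_n|\le K\alpha_n,\qquad\|x_n-v_n\|\le|t_n|+K\alpha_{n-1}.\tag{3.1}$$

Up to errors $O(|t_n|+\alpha_n)$, the points $S_nx_n$ and $y_n$ equal $v_{n+1}$, and $S_ny_n$ equals $v_{n+2}$. Use these estimates in the last two terms of
$$x_{n+1}=\zeta^{n+1}e^{i\vartheta_n}(r+t_n)+\alpha_n(Bx_n-AS_nx_n)+\beta_n(S_ny_n-y_n).$$
With $\alpha_n'=\alpha_{n-1}+\alpha_n$, we obtain
$$\zeta^{-n-1}P_Ex_{n+1}=r+t_n+s_nr+\alpha_n(g_n-r\lambda)+\alpha_nO(|t_n|+\alpha_n').$$
The point $r$ is a vertex of $C$, so $\operatorname{Re}t_n\le-\sin(\pi/m)|t_n|$. Since $P_C$ is nonexpansive and fixes $r$, there is $\kappa'>0$ with
$$|t_{n+1}|^2\le|t_n|^2-\kappa'\alpha_n|t_n|+2\alpha_n\langle g_n-r\lambda,t_n\rangle+K\alpha_n(|t_n|^2+\alpha_n').\tag{3.2}$$
Here the inner product is the real one of $E$.

**Step 3. $t_n\to0$.** Choose a periodic sequence $\{h_n\}$ with $h_{n+1}-h_n=g_n-r\lambda$. Put
$$U_n=|t_n|^2-2\alpha_n\langle h_n,t_n\rangle=|t_n|^2+O(\alpha_n).$$
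By (3.1), the added term cancels the inner product in (3.2), up to $O(\alpha_n^2+|\alpha_{n+1}-\alpha_n|)$. Therefore there is $\delta>0$ such that $|t_n|\le\delta$ implies
$$U_{n+1}\le(1-\alpha_n)U_n+K\alpha_n\alpha_n'+K|\alpha_{n+1}-\alpha_n|.$$
We have $U_N=0$. As long as $|t_N|,\dots,|t_n|\le\delta$, it follows that
$$U_{n+1}\le K\sup_{j\ge N}\alpha_j'+K\sum_{j\ge N}|\alpha_{j+1}-\alpha_j|.$$
For large $N$ this forces $|t_{n+1}|\le\delta$. So the recursion holds for all $n\ge N$. Lemma 2.1, applied to $\max\{U_n,0\}$, gives $t_n\to0$, and (3.1) finishes the proof. □

The next theorem shows that this lower bound is exact in cases (a)–(c).

**Theorem 3.2.** *Assume (I) and (II), let $\{S_n\}$ be admissible, and put $\ell=\liminf\beta_n/\alpha_n\in[0,\infty]$. Every run converges strongly to the solution $q$ of (1.5) in each of the following cases:*

(a) *$f$ and $F$ are affine, and $\ell>c^*$;*

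(b) *$\dim H\le2$ and $\ell>c^*$;*

(c) *$F$ is affine, $f$ is a gradient, and $\ell>c_2$ (which holds if $\ell>c^*$);*

(d) *$\ell>\bar c$.*

*Proof.* Translate $q$ to $0$, so that $S_n0=0$. By (II), $\liminf\beta_n(1-\beta_n)/\alpha_n=\ell$. Hence we can fix $c\ge0$, larger than the constant of the case considered, such that $\beta_n(1-\beta_n)\ge c\alpha_n$ for large $n$. If that constant is negative, we take $c=0$. Only large $n$ are considered below.

Let $\delta_n$ be the sum of $|\alpha_{n+1}-\alpha_n|$, $|\beta_{n+1}-\beta_n|$ and the $n$th term of (2.1). Then $\sum\delta_n<\infty$. Put $\rho_n=1+\|x_n\|$ and $u_n=\|x_{n+1}-S_nx_n\|$.

**Step 1. One-step estimates.** Write (1.4) as $y_n=Y_nx_n$ and $x_{n+1}=T_nx_n$. The mapping $T_n$ is $(1+K\alpha_n)$-Lipschitzian, and
$$\|Y_nx-S_nx\|\le K\alpha_n(1+\|x\|),\qquad\|T_{n+1}x-T_nx\|\le K\delta_n(1+\|x\|).$$
Since $\|x_{n+1}\|\le\|y_n\|$, we get $\rho_{n+1}\le(1+K\alpha_n)\rho_n$. For each $j\ge1$ we then have
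$$\|x_{n+j+1}-x_{n+1}\|^2\le\|x_{n+j}-x_n\|^2+K_j(\alpha_n+\delta_n+\dots+\delta_{n+j-1})\rho_n^2.\tag{3.3}$$
From $\|x_{n+1}\|^2\le\|y_n\|^2-\beta_n(1-\beta_n)\|y_n-S_ny_n\|^2$ we obtain
$$\tfrac{1-b}2u_n^2\le\|x_n\|^2-\|x_{n+1}\|^2+K\alpha_n\rho_n^2.\tag{3.4}$$

As in [9], the inequalities
$$\|y_n-S_ny_n\|\le\|x_n-S_nx_n\|+K\alpha_n\rho_n,\qquad\|x_{n+1}-y_n\|\le b\|y_n-S_ny_n\|$$
yield
$$\|x_n-S_nx_n\|\le K(\|d_n\|+\alpha_n\rho_n).\tag{3.5}$$
Expanding $\|y_n\|^2$, and using (3.5) and the strong monotonicity of $G$, we find
$$\|x_{n+1}\|^2\le(1-2\sigma\alpha_n)\|x_n\|^2+\alpha_n\big(-2\langle G0,x_n\rangle+K\rho_n\|d_n\|+K\alpha_n\rho_n^2\big).\tag{3.6}$$

Next put $w=S_nx_n$, $w'=S_nx_{n+1}$, $y=y_n$ and $y'=Y_nx_{n+1}$. Then
$$\|d_{n+1}\|^2\le\|y'-y\|^2-c\alpha_n\|(y'-y)-(S_ny'-S_ny)\|^2+K\delta_n\rho_n^2,$$
$$\|y'-y\|^2\le\|d_n\|^2+2\alpha_n\langle Bx_{n+1}-Bx_n-Aw'+Aw,\,w'-w\rangle+K\alpha_n^2\rho_n^2.$$
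Let $\chi_n=u_n+u_{n+1}+u_{n+2}+(\alpha_n+\delta_n+\delta_{n+1})\rho_n$. Up to errors $O(\chi_n)$, the points $w,y$ equal $x_{n+1}$, the points $w',y',S_ny$ equal $x_{n+2}$, and $S_ny'$ equals $x_{n+3}$. Hence
$$\|d_{n+1}\|^2\le\|d_n\|^2+\alpha_nJ_n+K\alpha_n\rho_n\chi_n+K\delta_n\rho_n^2,\tag{3.7}$$
where
$$J_n=2\langle Bx_{n+1}-Bx_n-Ax_{n+2}+Ax_{n+1},\,d_{n+1}\rangle-c\|d_{n+1}-d_{n+2}\|^2.$$

**Step 2. Averages.** Call a sequence of integer intervals $I_l=[n_l,n_l')$ *proper* if $n_l\to\infty$ and the sums $\Sigma_l=\sum_{I_l}\alpha_n$ satisfy $\liminf\Sigma_l>0$. For such intervals put
$$R_l=\max_{I_l}\rho_n,\qquad\mathbb E_la_n=\Sigma_l^{-1}\sum_{I_l}\alpha_na_n.$$
For fixed $j$, we have $\rho_{n+j}\le(1+o(1))R_l$ uniformly in $n\in I_l$.

Let $|a_n|\le KR_l^2$ on $[n_l,n_l']$. Summation by parts and (II) give
$$\mathbb E_l(a_{n+1}-a_n)=o(R_l^2).\tag{3.8}$$
Suppose also that $a_{n+1}-a_n\le K(\alpha_n+\delta_n')R_l^2$, with a summable sequence $\delta_n'\ge0$. Then $\sum_{I_l}|a_{n+1}-a_n|=O(\Sigma_lR_l^2)$. Since $\alpha_n\to0$, this gives $\mathbb E_l|a_{n+1}-a_n|=o(R_l^2)$. Applying this to (3.3), we get, for each $j$,
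$$\mathbb E_l\big|\,\|x_{n+j+1}-x_{n+1}\|^2-\|x_{n+j}-x_n\|^2\big|=o(R_l^2).\tag{3.9}$$

By (3.4) and (3.8), $\mathbb E_lu_{n+j}^2=o(R_l^2)$ for fixed $j$, so $\mathbb E_l\chi_n=o(R_l)$. Shifting indices by (3.8) also gives $\mathbb E_lJ_n=2\mathbb E_lQ_n+o(R_l^2)$. Summing (3.7), we conclude that
$$\|d_{n_l'}\|^2-\|d_{n_l}\|^2\le\Sigma_l\big(2\mathbb E_lQ_n+o(R_l^2)\big).\tag{3.10}$$

**Step 3. The main inequality.** We claim that there is $\varepsilon>0$, depending only on $A,B,c$, such that all proper intervals satisfy
$$\limsup_{l\to\infty}R_l^{-2}\,\mathbb E_l(Q_n+\varepsilon\|d_n\|^2)\le0.\tag{3.11}$$

*Case* (a). Dimension one belongs to case (b), so let $\dim H\ge2$. Fix $M$ and apply (2.5) to $d_{n+1},\dots,d_{n+M+1}$ with $R=3R_l$. We have
$$2\langle d_j,d_{j'}\rangle=\|x_{j+1}-x_{j'}\|^2+\|x_j-x_{j'+1}\|^2-\|x_{j+1}-x_{j'+1}\|^2-\|x_j-x_{j'}\|^2.$$
So (3.8) and (3.9) give $\mathbb E_lD=o(R_l^2)$. By (3.8) again, the left side of (3.11) is at most $K/\sqrt M$. Let $M\to\infty$.

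*Case* (b). Take $\varepsilon$ from Lemma 2.3, and pass to a subsequence realizing the upper limit in (3.11). By the Arzelà–Ascoli theorem, we may assume that $R_l^{-1}\tilde A(R_l\,\cdot)$ and $R_l^{-1}\tilde B(R_l\,\cdot)$ converge locally uniformly. Inequality (2.3) is invariant under this scaling, so it holds for the limit mappings. In the rest of this case, $Q_j$ is formed with those mappings.

Under $\mathbb E_l$, the distributions of $(x_{n+j}/R_l)_{j\ge0}$ are supported in one compact product of balls. We may assume that they converge weakly to a probability measure $\nu$. By (3.8), $\nu$ is shift invariant. By (3.9), $\nu$-almost every sequence $\{\xi_j\}$ satisfies
$$\|\xi_j\|\le1,\qquad\|\xi_{j+1}-\xi_{j'+1}\|=\|\xi_j-\xi_{j'}\|\quad\text{for all }j,j'.$$
Such a sequence is a bounded orbit of an isometry of the line or plane. So it is constant, a regular polygon, or an orbit of an irrational rotation.

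In each case the Cesàro means of $Q_j+\varepsilon\|\xi_{j+1}-\xi_j\|^2$ have a nonpositive limit. For constant sequences the terms vanish, and for polygons this is (2.3). For an irrational rotation, equidistribution identifies the limit with an integral over the circle. That integral is the limit of the polygon means as rational angles approach the given one. Shift invariance and dominated convergence now give
$$\int(Q_0+\varepsilon\|\xi_1-\xi_0\|^2)\,d\nu\le0,$$
which is (3.11).

*Case* (c). Put $\varepsilon=\min\{\sigma,2(c-c_2)\}$ and $\mathcal N(d)=\langle\tilde A'd,d\rangle-\varepsilon\|d\|^2$. Both $\tilde A-\tilde B$ and $\tilde A+\tilde B$ are $\varepsilon$-strongly monotone. Thus $|\langle\tilde B(x+d)-\tilde Bx,d\rangle|\le\mathcal N(d)$, and a potential $\varphi$ of $\tilde B$ satisfies
$$|\varphi(x+d)-\varphi(x)-\langle\tilde Bx,d\rangle|\le\tfrac12\mathcal N(d).$$
Expand $\varphi(x+\frac{d+d'}2)-\varphi(x+\frac{d-d'}2)$ about $x$ and about $x+d$, and subtract. The parallelogram law for $\mathcal N$ gives
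$$\langle\tilde B(x+d)-\tilde Bx,d'\rangle\le\tfrac12(\mathcal N(d)+\mathcal N(d')).$$
Therefore $Q_n+\varepsilon\|d_n\|^2\le\frac12(\mathcal N(d_{n+1})-\mathcal N(d_n))$, and (3.8) applies.

*Case* (d). For $d=x'-x\ne0$, put
$$s=\frac{\langle\tilde Ax'-\tilde Ax,d\rangle}{\|d\|^2},\qquad t=\frac{\|\tilde Bx'-\tilde Bx\|}{\|d\|}.$$
Both lie in $[0,L+c]$, and the definition of $\bar c$ gives $s^2-t^2\ge2\sigma(c-\bar c)$. Hence $s-t\ge\varepsilon:=\sigma(c-\bar c)/(L+c)$. By (3.3), $\|d_{n+1}\|\le\|d_n\|+o(\rho_n)$. So $Q_n\le-\varepsilon\|d_n\|^2+o(\rho_n^2)$.

This proves the claim. Together with (3.10), it gives
$$\|d_{n_l'}\|^2-\|d_{n_l}\|^2\le\Sigma_l\big(-2\varepsilon\,\mathbb E_l\|d_n\|^2+o(R_l^2)\big).\tag{3.12}$$

**Step 4. The run is bounded.** By (3.6) and Young's inequality, there is $K_0>0$ such that, for large $n$,
$$\|x_{n+1}\|^2\le\|x_n\|^2+\alpha_n(-\sigma\|x_n\|^2+K_0\|d_n\|^2+K_0).\tag{3.13}$$
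Put $V_n=1+\|x_n\|^2+\frac{K_0}{2\varepsilon}\|d_n\|^2$. Then $V_n$ is comparable to $\rho_n^2$, and (3.3) and (3.4) give $V_{n+1}\le(1+K\alpha_n+K\delta_n)V_n$.

Suppose that $\{V_n\}$ is unbounded. For large $l$, let $n_l'$ be the first index with $V_n\ge2l$, and let $n_l$ be the last earlier index with $V_n\le l$. The growth bound shows that these intervals are proper. It also shows that $\|x_n\|^2$ and $R_l^2$ are comparable to $l$ on them. By (3.12) and (3.13),
$$0<V_{n_l'}-V_{n_l}\le\Sigma_l\big(-\sigma\,\mathbb E_l\|x_n\|^2+K_0+o(l)\big).$$
The right side is negative for large $l$, a contradiction.

**Step 5. $d_n\to0$.** Now $R_l=O(1)$. If $\|d_n\|^2$ had a positive limit, any proper intervals would contradict (3.12).

If it had no limit, choose $0<s_1<s_2$ strictly between its lower and upper limits. There are intervals with $n_l\to\infty$ such that
$$\|d_{n_l}\|^2\le s_1,\qquad\|d_{n_l'}\|^2\ge s_2,\qquad\|d_n\|^2>s_1\ \text{ for }n_l<n\le n_l'.$$
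By (3.3) they are proper, and $\mathbb E_l\|d_n\|^2\ge s_1-o(1)$. This again contradicts (3.12).

**Step 6. $x_n\to q$.** We finish as in [9]. By (3.5) and (2.1), $\|x_n-Sx_n\|\to0$. Lemma 2.2 and (1.5) give $\limsup\langle-G0,x_n\rangle\le0$. Lemma 2.1, applied to (3.6), gives $x_n\to0$. □

Case (d) yields the best threshold in terms of the constants in (I).

**Corollary 3.3.** *Assume (II). Let $\gamma\alpha>\mu\eta$ and put $\hat c=(\gamma^2\alpha^2-\mu^2\eta^2)/(2\sigma)$.*

(i) *If (I) holds and $\liminf\beta_n/\alpha_n>\hat c$, then every run of every admissible family converges strongly to $q$.*

(ii) *If $0<\sigma\le\mu\eta+\gamma\alpha$, there are linear mappings $f,F$ on $\mathbb R^2$ satisfying (I) with these constants, and a single rotation $S_n\equiv S$, for which some run is unbounded whenever $\limsup\beta_n/\alpha_n<\hat c$.*

The bound on $\sigma$ in (ii) is automatic when $\eta$ is the best monotonicity constant of $F$.

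*Proof.* Part (i) follows from $\bar c\le\hat c$. For (ii), let $H=\mathbb C$ and $a=\mu\eta$. Choose $\omega$ with $|\omega|=\gamma\alpha$ and $\operatorname{Re}\omega=a-\sigma$. Then $\zeta=(\omega+\hat c)/(a+\hat c)$ is unimodular and $\zeta\ne1$. Take $Ax=ax$, $Bx=\omega x$ and $Sx=\zeta x$. The method becomes
$$x_{n+1}=\zeta\big(1-\beta_n(1-\zeta)\big)\big(1+\hat c\alpha_n(1-\bar\zeta)\big)x_n.$$
For a nonzero starting point at a large index,
$$\log|x_{n+1}/x_n|=(1-\operatorname{Re}\zeta)(\hat c\alpha_n-\beta_n)+O(\alpha_n^2),$$
and these terms have sum $+\infty$. □

In particular, suppose that (II) holds and $\beta_n/\alpha_n$ has a limit in $[0,\infty]$. Then (1.4) converges for all spaces, all data satisfying (I) and all admissible families exactly when that limit is $\infty$.

The choice $F=I$, $\mu=\gamma=1$, $\beta_n=0$ shows what replaces the contraction hypothesis in Moudafi's method for affine $f$.

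**Corollary 3.4.** *Let $f$ be affine and continuous with linear part $B'$, let $I-f$ be strongly monotone, and let $\{\alpha_n\}$ satisfy (II). Let $\varrho$ be the supremum of the numbers $|\langle B'e,e\rangle|$ and $|\omega|$, over unit vectors and orthonormal pairs. Consider*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n.$$
*If $\varrho<1$, every run of every admissible family converges strongly to $q$. If $\varrho>1$, some run of some admissible family does not converge.*

*Proof.* By (2.4), or by $c^*=c_2$ in dimension one, $c^*<0$ in the first case and $c^*>0$ in the second. Apply Theorems 3.2 and 3.1. □

For example, $f(s,t)=(\lambda t,0)$ has $\varrho=|\lambda|/2$. So Lipschitz constants arbitrarily close to $2$ are allowed.

The last two examples show that the restrictions in Theorem 3.2 cannot simply be dropped.

**Example 3.5.** *Case (b) fails in dimension three.* Let $H=\mathbb C\times\mathbb R$, $F=I$, $\mu=\gamma=1$ and $\beta_n=0$. Choose $T>0$ with $\log\sqrt{1+T^2}=8\pi$, and put
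$$S(z,t)=(iz,T-t),\qquad g(z,t)=\Big(i\bar z\cos\big(\tfrac18\log\|(z,t)\|\big),\ T|\operatorname{Re}z|\Big),$$
with $g(0)=0$. The mapping $g$ is Lipschitzian. For small $\epsilon>0$, let $f=(1-\epsilon)S+\epsilon g$. Then $I-f$ is strongly monotone, since $\langle Sx'-Sx,x'-x\rangle\le0$. The mappings $f$ and $S$ agree on the cycle
$$(1,0),\quad(i,T),\quad(-1,0),\quad(-i,T),$$
which is therefore a nonconvergent run for $S_n\equiv S$. We show that nevertheless $c^*<0$.

For a regular polygon, write $v_j-p=r(z_j,t_j)$, and let $\mathbb M$ denote the mean over a period. Put $\Lambda(h)=r^{-2}\mathbb M\langle hv_j,v_{j+1}-p\rangle$. Then $c(v)=(\Lambda(f)-1)/(1-\cos\theta)$. Define $\Delta\ge0$ by
$$\Delta^2=\mathbb M\big(|z_{j+1}-iz_j|^2+|t_{j+1}+t_j|^2\big)=2-2\Lambda(S).$$

Let $\mathsf z,\mathsf t\le1$ be the root mean squares of $|z_j|$ and $t_j$. Both sequences satisfy $\xi_{j+1}+\xi_{j-1}=2\cos\theta\,\xi_j$. Hence $|\cos\theta|\,\mathsf z\le\Delta$ and $(1+\cos\theta)\mathsf t\le\Delta$, so $\mathsf z\mathsf t\le2\Delta$. The second component of $g$ thus contributes at most $2T\Delta$ to $\Lambda(g)$.

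Let $R=\|p\|+r$. At each vertex $x$ we have $\|x\|\log(R/\|x\|)\le R-\|x\|\le2r$. So on the polygon, the first component of $g$ is within $r/4$ of $i\bar z\cos(\frac18\log R)$. Also
$$2\,\mathbb Mz_j^2=\mathbb M\big((z_{j+1}-iz_j)(z_{j+1}+iz_j)\big),$$
which gives $|\mathbb Mz_j^2|\le\Delta$, and hence $|\mathbb M\langle i\bar z_j,z_{j+1}\rangle|\le2\Delta$. Altogether, $\Lambda(g)\le\frac14+(2T+2)\Delta$. For $\epsilon\le\frac12$, it follows that
$$\Lambda(f)\le(1-\epsilon)(1-\tfrac12\Delta^2)+\tfrac\epsilon4+\epsilon(2T+2)\Delta\le1-\tfrac34\epsilon+(2T+2)^2\epsilon^2.$$
This bound is uniform over polygons, so $c^*<0$ for small $\epsilon$.

**Example 3.6.** *If $\gamma\alpha>\mu\eta$, summability on bounded sets cannot replace (2.1), whatever $\beta_n\in[0,1]$ are chosen.* Let $H=\mathbb R$, $F=\eta I$, $f=-\alpha I$, $\alpha_n=n^{-1/2}$, and
$$S_nx=(-1)^{n+1}\max\{|x|-n,0\}.$$
Condition (I) holds. Each $S_n$ fixes only $0$, and the $S_n$ eventually vanish on each bounded set. So the family satisfies the hypotheses of [9].

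Put $\kappa=\gamma\alpha-\mu\eta>0$ and $a_n=(-1)^nx_n$. If $a_n\ge n$, then (1.4) gives
$$a_{n+1}\ge(1+\kappa\alpha_n)a_n-2n.$$
The products $\Pi_n=\prod_{j<n}(1+\kappa\alpha_j)$ grow faster than every power of $n$. For large $a_1$, induction gives
$$a_n\ge\Pi_n\Big(a_1-\sum_{j<n}\frac{2j}{\Pi_{j+1}}\Big)\ge\tfrac12a_1\Pi_n\ge n.$$
Thus $|x_n|\to\infty$.

**Remark 3.7.** For the families of [9], which are summable only on bounded sets, Theorem 3.2 remains true for every bounded run. In its proof, define $\delta_n$ by a supremum over a sufficiently large ball, and omit Step 4.

**Remark 3.8.** For an individual nonlinear pair in dimension at least three, outside case (c), we have proved failure below $c^*$ and convergence above $\bar c$. The exact threshold for such a pair remains open.

## References

1. K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Anal. 67 (2007), 2350–2360.
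2. R.E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, Israel J. Math. 29 (1978), 1–16.
3. L.C. Ceng, Q.H. Ansari, J.C. Yao, Some iterative methods for finding fixed points and for solving constrained convex minimization problems, Nonlinear Anal. 74 (2011), 5286–5302.
4. C.M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal. 13 (1973), 97–106.
5. K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, Cambridge, 1990.
6. J.S. Jung, Convergence on composite iterative schemes for nonexpansive mappings in Banach spaces, Fixed Point Theory Appl. 2008, Article ID 167535.
7. G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43–52.
8. A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.
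9. A. Razani, M. Yazdi, A new iterative method for nonexpansive mappings in Hilbert spaces, J. Nonlinear Anal. Optim. 3 (2012), 85–92.
10. J.A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, New York, 2007.
11. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007), 99–106.
12. M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, Nonlinear Anal. 73 (2010), 689–694.
13. H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.
14. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor, S. Reich (Eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.
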